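\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\one{\mathbf{1}}
\def\cD{\mathscr{D}}
\def\cL{\mathscr{L}}
\def\cM{\mathscr{M}}
\def\cK{\mathcal{K}}
\def\hH{\widehat{H}}
\def\typ{\mathrm{typ}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{A Cube-Root Law for Archetypal Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

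\begin{document}
\maketitle

\begin{abstract}
Javadi and Montanari proposed to factorize non-separable data by choosing, among the simplices that contain the data, the one whose vertices (the `archetypes') are closest to the convex hull of the data. Existing guarantees for this estimator start from the premise that the true archetypes solve the noiseless problem. We ask what the estimator returns when the data are random mixtures of a large number $r$ of archetypes.

For incoherent archetypes and Dirichlet weights, we find the limit for every sample size $n\gg r$. The estimated archetypes lie in the correct directions from the mean of the data, but in general at the wrong distances. If $\log n=o(r)$, an archetype at distance $a$ with mean weight $\pi$ is reconstructed at a distance proportional to $(\pi a)^{1/3}$, and this law holds for a broad class of weight distributions. For Dirichlet weights, the bias disappears at a sharp exponential sample size, whose exponent is an explicit Kullback--Leibler divergence. When the mean weights are equal, a closed-form correction gives a consistent estimator from $n\gg r$ samples.
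\end{abstract}

\section{Introduction}

Suppose that the points $x_1,\dots,x_n\in\R^d$ are mixtures of $r$ unknown archetypes,
\begin{align}
x_i=\sum_{\ell=1}^r w_{i\ell}\,h_{0,\ell}\,,\qquad w_{i\ell}\ge 0,\quad \sum_{\ell=1}^r w_{i\ell}=1\,. \label{eq:mix}
\end{align}
Recovering the archetypes is the geometric form of non-negative matrix factorization (NMF), and the basic task of spectral unmixing and topic modeling. Every simplex that contains the data gives a decomposition of the form \eqref{eq:mix}, so a rule is needed to select one. If each archetype appears among the data, the problem is called separable and can be solved efficiently \cite{DS03,AGKM12}. The archetypal analysis of Cutler and Breiman \cite{CB94} also looks for the archetypes in the convex hull of the data.

Javadi and Montanari \cite{JM20} removed this restriction. Their estimator, archetypal reconstruction, selects the enclosing simplex that minimizes the sum of the squared distances from its vertices to the convex hull of the data. They proved that it is robust to noise under a uniqueness assumption, which says in quantitative form that the true archetypes solve the noiseless problem. Behdin and Mazumder \cite{BM24} extended the robustness theory, taking the noiseless solution as the definition of the true archetypes. Neither work relates this solution to the archetypes that generated the data in a statistical model.

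Which simplex does archetypal reconstruction find when the weights in \eqref{eq:mix} are random? We answer this question for large $r$, where the data are far from separable. The answer is already informative for orthogonal archetypes, half of norm $1$ and half of norm $2$, mixed with Dirichlet$(5,\dots,5)$ weights (the law of most weights in the experiments of \cite{JM20}). With $n=r^{100}$ noiseless samples, the short archetypes are reconstructed about $29\%$ too long and the long ones about $19\%$ too short. The error vanishes only when $n$ reaches $(5/4)^{5r+o(r)}$, roughly $3.05^r$. Our contributions are the following.

\medskip\noindent{\bf The cube-root law.} For incoherent archetypes and $r\ll n\le e^{o(r)}$, the estimator converges to a radial distortion of the true simplex (Theorem \ref{thm:cube}). The distortion depends on the law of the weights only through their means, and it does not depend on $n$. The resulting inconsistency does not require incoherence (Proposition \ref{prop:general}).

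\medskip\noindent{\bf A sharp threshold.} For Dirichlet weights we find the limit at every sample size $n\gg r$, as the solution of a convex program in $r$ variables (Theorem \ref{thm:dir}). This gives a necessary and sufficient condition for consistency (Corollary \ref{cor:thr}).

\medskip\noindent{\bf A correction.} When the mean weights are equal, cubing the estimated distances and renormalizing them removes the bias (Proposition \ref{prop:fix}). The required sample size drops from exponential to any $n\gg r$.

\section{Archetypal reconstruction of random mixtures}

We identify a matrix with the list of its rows, and write $\Delta^r$ for the set of probability vectors in $\R^r$. For a matrix $U$ with rows $u_j$, let $\cD(U;V)=\sum_j\dist(u_j,\conv(V))^2$. The data are
\[
X=X_0+Z,\qquad X_0=W_0H_0,\qquad \max_{i\le n}\|z_i\|_2\le\delta\,,
\]
where $W_0$ has rows $w_i\in\Delta^r$ and $H_0\in\R^{r\times d}$ has affinely independent rows $h_{0,\ell}$. The estimator $\hH$ analyzed in \cite{JM20} is any solution $H\in\R^{r\times d}$ of
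\begin{align}
\text{minimize}\quad \cD(H;X)\qquad\text{subject to}\quad \dist(x_i,\conv(H))\le\delta\ \text{ for all } i\le n\,. \label{eq:est}
\end{align}
All limits are taken as $r\to\infty$, with $n$ and $d$ depending on $r$. The main case is $\delta=0$. We allow arbitrary noise with $\delta\le\eps_r\mu$, where $\eps_r\to0$ is deterministic and $\mu$ is the largest radius of an $(r-1)$-dimensional ball in $\conv(X_0)$. This includes the range $\delta\le\mu/(30r^{3/2})$, and hence all noise levels covered by \cite[Theorem 1]{JM20}.

We use the loss $\cL$ of \cite{JM20} and the larger matching loss $\cM$:
\[
\cL(H,H')=\sum_{\ell}\min_j\|h_\ell-h'_j\|_2^2,\qquad
\cM(H,H')=\min_{\varphi}\sum_\ell\|h_\ell-h'_{\varphi(\ell)}\|_2^2\,,
\]
where $\varphi$ runs over permutations. In the assumptions below, the constant $M\ge1$ and the function $\psi:(0,1)\to(0,1)$ do not depend on $r$.

\begin{assumption}[Random mixtures]\label{as:w}
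The weights are $w_i=y_i/\<y_i,\one\>$, where the $y_i$ are independent copies of a vector $Y$ with independent non-negative coordinates. For all $\ell$ and all $\tau\in(0,1)$,
\[
\beta_\ell:=\E Y_\ell\ge 1/M,\qquad \E e^{Y_\ell/M}\le2,\qquad \min\{\prob(Y_\ell\le\tau),\,\prob(Y_\ell\ge1/\tau)\}\ge\psi(\tau)\,.
\]
\end{assumption}

Note that $\beta_\ell\le M$. We put $B=\sum_\ell\beta_\ell$ and $\pi=\beta/B$, and set $w_i=\pi$ if $y_i=0$. We call $\pi$ the vector of mean weights.

\begin{example}[Weights]
Taking $Y_\ell\sim\mathrm{Gamma}(\beta_\ell,1)$, with the $\beta_\ell$ in a fixed compact subset of $(0,\infty)$, gives Dirichlet$(\beta)$ weights. Multiplying these variables by independent Bernoulli$(1/2)$ variables gives sparse weights, for which about half of the data lie on each facet of the true simplex.
\end{example}

We describe the archetypes as seen from the center $m=\sum_\ell\pi_\ell h_{0,\ell}$:
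\[
g_\ell=h_{0,\ell}-m,\qquad a_\ell=\|g_\ell\|_2,\qquad v_\ell=g_\ell/a_\ell,\qquad \rho_\ell=\frac{a_\ell^2}{\sum_k a_k^2}\,.
\]

\begin{assumption}[Incoherence]\label{as:h}
We have $1/M\le a_\ell\le M$ for all $\ell$, $\|\sum_\ell v_\ell v_\ell^{\sf T}\|_{\rm op}\le M$, and $\gamma:=\max_{k\ne\ell}|\<v_k,v_\ell\>|\to0$.
\end{assumption}

\begin{example}[Archetypes]
The assumption holds for orthogonal archetypes with norms bounded above and below, such as non-negative `parts' with disjoint supports. It holds with probability tending to one for independent Gaussian archetypes with a common mean and covariances $\alpha_\ell I_d/d$, if $d\ge r$ and the $\alpha_\ell$ are bounded above and below.
\end{example}

In this normalization the trivial estimator $\hat h_j=m$ has loss of order $r$. We therefore call an estimator \emph{consistent} if $\cL(H_0,\hH)/r\to0$ in probability.

The bias comes from the following family of enclosing simplices. For $s\in(0,\infty)^r$, let $H(s)$ be the matrix with rows $m+s_\ell g_\ell$.

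\begin{lemma}\label{lem:stretch}
If $w\in\Delta^r$ and $\sum_\ell w_\ell/s_\ell\le1$, then $\sum_\ell w_\ell h_{0,\ell}\in\conv(H(s))$.
\end{lemma}
\begin{proof}
Since $\sum_\ell(\pi_\ell/s_\ell)\,s_\ell g_\ell=0$, the origin is a convex combination of the points $s_\ell g_\ell$. The point $\sum_\ell w_\ell g_\ell=\sum_\ell(w_\ell/s_\ell)\,s_\ell g_\ell$ is a convex combination of these points and the origin.
\end{proof}

For large $r$, the sum $\sum_\ell w_{i\ell}/s_\ell$ concentrates around $\sum_\ell\pi_\ell/s_\ell$. We can thus pull some vertices inward by a constant factor without losing any data point, provided that we push others outward. The data also concentrate around $m$, so $H(s)$ costs about $\sum_\ell a_\ell^2s_\ell^2$. By H\"older's inequality, the minimum of this sum subject to $\sum_\ell\pi_\ell/s_\ell\le1$ is $\theta^3\sum_\ell a_\ell^2$, attained at
\begin{align}
s_\ell=\theta\Big(\frac{\pi_\ell}{\rho_\ell}\Big)^{1/3},\qquad \theta=\sum_{k=1}^r\pi_k^{2/3}\rho_k^{1/3}\le1\,. \label{eq:cube}
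\end{align}

\section{Bias and consistency}

The simplices $H(s)$ form an $r$-dimensional family, whereas \eqref{eq:est} is a non-convex problem in at least $r(r-1)$ variables. Our first result is that every global minimizer is nevertheless close to the simplex given by \eqref{eq:cube}.

\begin{theorem}[Cube-root law]\label{thm:cube}
Let Assumptions \ref{as:w} and \ref{as:h} hold, with $n/r\to\infty$ and $\log n=o(r)$. Then, for $s$ given by \eqref{eq:cube},
\[
\frac1r\,\cM(H(s),\hH)\to0\quad\text{in probability.}
\]
\end{theorem}

In words, archetype $\ell$ is reconstructed on the correct ray from $m$, at a distance proportional to $(\pi_\ell a_\ell)^{1/3}$. Rare or distant archetypes are pulled inward, while common or central ones are pushed outward.

With exponentially many samples, atypical mixtures begin to constrain the estimator. For $c\in[0,\infty]$, let
\[
t=1-e^{-c},\qquad \cK_c=\{w\in\Delta^r:\ \KL(\pi\|w)\le c\},\qquad \KL(\pi\|w)=\sum_\ell\pi_\ell\log\frac{\pi_\ell}{w_\ell}\,,
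\]
and consider the convex program in $s\in(0,\infty)^r$
\begin{align}
\text{minimize}\quad\sum_\ell a_\ell^2(s_\ell-t)^2\qquad\text{subject to}\quad\sum_\ell \frac{w_\ell}{s_\ell}\le1\ \text{ for all }w\in\cK_c\,. \label{eq:prog}
\end{align}
The constraints imply $s_\ell\ge\pi_\ell$, so the feasible set is closed and there is a unique solution. It is given by \eqref{eq:cube} for $c=0$, and equals $\one$ for $c=\infty$.

\begin{theorem}[All sample sizes]\label{thm:dir}
Let the weights be Dirichlet$(\beta)$ and let Assumptions \ref{as:w} and \ref{as:h} hold. Suppose that $n/r\to\infty$ and $(\log n)/B\to c\in[0,\infty]$. Then, for $s$ the solution of \eqref{eq:prog},
\[
\frac1r\,\cM(H(s),\hH)\to0\quad\text{in probability.}
\]
\end{theorem}

At $s=\one$, the gradient of the objective in \eqref{eq:prog} is proportional to $\rho$. The true simplex is therefore optimal when $\rho\in\cK_c$, which explains the next result.

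\begin{corollary}[Sharp threshold]\label{cor:thr}
In the setting of Theorem \ref{thm:dir}, suppose that $\KL(\pi\|\rho)\to c_*$. If $c\ge c_*$, then $\cM(H_0,\hH)/r\to0$ in probability. If $c<c_*$, then there is $\eps>0$ such that $\cL(H_0,\hH)\ge\eps r$ with probability tending to one.
\end{corollary}

For symmetric Dirichlet weights, the critical sample size is thus, up to a factor $e^{o(r)}$,
\[
n_*=\left(\frac{\text{arithmetic mean of the }a_\ell^2}{\text{geometric mean of the }a_\ell^2}\right)^{B}.
\]

\begin{remark}
The corollary also measures the gain of \cite{JM20} over \cite{CB94}. The proof shows that $\conv(X)$ is within Hausdorff distance $o(1)$ of the true simplex shrunk by the factor $t$ about $m$. Hence every estimator with archetypes in $\conv(X)$ has loss at least $e^{-2c}\sum_\ell a_\ell^2-o(r)$, and is inconsistent for every finite $c$. Archetypal reconstruction is consistent from $c=c_*$ onward. If $c_*=0$, it needs only $n\gg r$.
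\end{remark}

Incoherence is used to identify the limit. The bias is present without it.

\begin{proposition}\label{prop:general}
Let Assumption \ref{as:w} hold, with $\log n=o(r)$ and $1/M\le a_\ell\le M$ for all $\ell$. Then, with probability tending to one,
\[
\cM(H_0,\hH)\ge(1-\theta^{3/2})^2\sum_\ell a_\ell^2-o(r)\,.
\]
\end{proposition}

Here $\theta=1$ only if $\pi=\rho$. If $\limsup\theta<1$, the proposition with $\delta=0$ shows that the generating factorization violates the uniqueness assumption of \cite{JM20} with probability tending to one. This happens even when half of the data lie on each facet.

\section{Correcting the bias}

If the mean weights are equal, Eq.~\eqref{eq:cube} can be inverted without knowing the $a_\ell$. Let $\bar x$ be the sample mean and define $\widetilde H$ by
\begin{align}
\tilde h_j=\bar x+\frac{\|\hat h_j-\bar x\|_2^2}{\frac1r\sum_k\|\hat h_k-\bar x\|_2^2}\,(\hat h_j-\bar x)\,. \label{eq:fix}
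\end{align}

\begin{proposition}\label{prop:fix}
In the setting of Theorem \ref{thm:cube}, suppose that $\pi_\ell=1/r$ for all $\ell$. Then $\cL(H_0,\widetilde H)/r\to0$ in probability.
\end{proposition}

The correction has no tuning parameter and uses no other information about the law of the weights. Rescaling along rays from the mean is also used by Yurochkin et al.\ \cite{YGSN19}, who extend cluster centroids to vertices. Here the factor varies from one vertex to another, and can be smaller than one.

\section{Discussion}

We determined the limit of archetypal reconstruction on random mixtures of many incoherent archetypes. The robustness results of \cite{JM20,BM24} control the distance from the estimator to the noiseless minimizer, and our results locate that minimizer. Osting et al.\ \cite{OWXZ21} prove that the estimator of \cite{CB94} converges to its population version as $n\to\infty$ with $r$ and $d$ fixed, a regime in which the present effect is not visible.

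The main alternative is to minimize the volume of the enclosing simplex. This criterion identifies sufficiently scattered factorizations \cite{LMLCA15}, is robust under a stronger form of that condition \cite{BGS25}, and learns a simplex from polynomially many uniform samples \cite{NISMKR21}. Uniform samples can even be unmixed in polynomial time \cite{AGR13}. For uniform weights, the exponential sample size in Corollary \ref{cor:thr} is therefore a property of the criterion \eqref{eq:est}, and not of the statistical problem.

Several ingredients of the proof have precedents. Exponential thresholds for random convex hulls go back to Dyer, F\"uredi and McDiarmid \cite{DFM92}; see \cite{FPT20} for the simplex and \cite{P26} for the number of samples needed to capture a given point. The rate function $\KL(\pi\|\,\cdot\,)$ for Dirichlet averages is well known \cite{GO99,BMNTV23}. Lemma \ref{lem:half} is a one-sided variant of the splitting of Montgomery-Smith \cite{MS90}, and its combination with a Vapnik--Chervonenkis bound follows the study of random polytopes in \cite{LPRT05,GKKMR19}. The exponent $2/3$ arises from balancing a linear and a quadratic penalty, as it does for factored matrix regularizers \cite{SLC16}. To our knowledge, the global optimality and stability of the stretched simplex (Theorem \ref{thm:det}), the cube-root law and the threshold are new.

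The condition $\gamma\to0$ in Theorem \ref{thm:cube} cannot be replaced by a small absolute bound on $\gamma$. Take uniform weights, and archetypes in $r/2$ orthogonal planes, each containing a pair with lengths $1$ and $a$ and cosine $\gamma_0\in(0,1)$. In each centered pair $(g,g')$, replace $g$ by $g-\eps g'$. The weights $(w,w')$ of the pair become $(w,w'+\eps w)$. Stretching as in Lemma \ref{lem:stretch} and using Lemma \ref{lem:conc}, we obtain an enclosing simplex of cost
\[
\frac r8\Big[(1-2\eps\gamma_0a+\eps^2a^2)^{1/3}+((1+\eps)a)^{2/3}\Big]^3+o(r)\,.
\]
The cube-root law corresponds to $\eps=0$. The derivative of the bracket there is negative if $a>\gamma_0^{-3}$, so the law fails in that case.

Three problems remain open. $(1)$ What is the limit for coherent archetypes? $(2)$ What is the limit of the Lagrangian estimator of \cite{JM20} when the penalty is large enough to leave many data points well outside the simplex? Remark \ref{rem:lag} covers only small penalties. $(3)$ Our statements are asymptotic and allow $o(r)$ exceptional archetypes. It would be useful to have rates, and bounds that hold for every archetype.

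\appendix

\section{Proof of Theorems \ref{thm:cube} and \ref{thm:dir}}

We deduce both theorems from a stronger deterministic statement, which also covers approximate minimizers. After stating it, we verify its hypotheses in a series of lemmas, and then prove it.

\subsection{Notations and definitions}

The problem is invariant under translations, so in all appendices we take $m=0$. Then $H_0$ has rows $g_\ell$, and $0\in\conv(H_0)$. Assumption \ref{as:h} gives $\|H_0\|_{\rm op}\le M^{3/2}$. In the setting of Theorem \ref{thm:cube} we put $c=t=0$. We write
\[
K=\conv(X_0),\qquad b_\ell=1/s_\ell,\qquad f_\ell=a_\ell(s_\ell-t),\qquad \Phi=\sum_\ell f_\ell^2\,.
\]
The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_k$ is the $k$-th largest singular value. Inequalities between vectors or matrices are entrywise. The letter $C$ denotes constants that do not depend on $r$. `With high probability' (w.h.p.) means with probability tending to one, and the $o(\cdot)$ terms in such a statement are deterministic sequences.

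\subsection{Theorem statement}

\begin{theorem}\label{thm:det}
Consider a deterministic sequence of instances that satisfy Assumption \ref{as:h}, with $\mathrm{rank}(W_0)=r$ and $\delta=o(\mu)$. Fix $t\in[0,1]$ and suppose that:
\begin{enumerate}
\item[(a)] The Hausdorff distance between $K$ and $t\conv(H_0)$ is $o(1)$.
\end{enumerate}
If $t=1$, let $s=\one$. If $t<1$, let $s$ satisfy the following conditions:
\begin{enumerate}
\item[(b)] $t+1/C\le s_\ell\le C$ for all $\ell$, and the probability vector $w^*$ with $w^*_\ell\propto a_\ell^2s_\ell^2(s_\ell-t)$ satisfies $\<w^*,b\>=1$.
\item[(c)] $\max_{i\le n}\<w_i,b\>\le1+o(1)$.
\item[(d)] Uniformly over $P\in\R^{r\times r}$ with $P\one=\one$ and $W_0P\ge0$, there is a matrix $N\ge0$ with $\|P-N\|_*=o(r)$ and $\<w^*,N\one\>\le1+o(1)$.
\end{enumerate}
Then the optimal value of \eqref{eq:est} is $\Phi+o(r)$. Further, $\cM(H(s),H)=o(r)$ for every sequence of matrices $H\in\R^{r\times d}$ such that
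\begin{align}
\max_{i\le n}\dist(x_i,\conv(H))=o(\mu),\qquad \cD(H;X)\le\Phi+o(r)\,. \label{eq:near}
\end{align}
\end{theorem}

\begin{remark}\label{rem:lag}
For noiseless data, the minimizers of the Lagrangian $\cD(X;H)+\lambda\cD(H;X)$ satisfy \eqref{eq:near} when $0<\lambda=o(\mu^2/r)$, since the minimum is at most $\lambda(\Phi+o(r))$. Theorems \ref{thm:cube} and \ref{thm:dir} therefore apply to them too.
\end{remark}

\subsection{Proof}

\subsubsection{Lemmas}

\begin{lemma}\label{lem:prog}
For $c<\infty$, the solution of \eqref{eq:prog} satisfies (b). Moreover $w^*\in\cK_c$ and $M^{-6}\le w^*_\ell/\pi_\ell\le M^6$ for all $\ell$.
\end{lemma}
\begin{proof}
Let $e_\ell$ be the $\ell$-th basis vector. The set $\cK_c$ contains $te_\ell+(1-t)\pi$, so every feasible $s$ has $s_\ell>t$. The constraint function $s\mapsto\max_{w\in\cK_c}\sum_\ell w_\ell/s_\ell$ is convex, and $s=2\cdot\one$ is strictly feasible. Its subgradients are the vectors $(-w_\ell/s_\ell^2)_\ell$, where $w$ attains the maximum. The optimality conditions thus give such a $w$ and a multiplier $\lambda\ge0$ with
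\[
2a_\ell^2(s_\ell-t)=\lambda w_\ell/s_\ell^2\,.
\]
Since $s_\ell>t$, we have $\lambda>0$. Hence $w=w^*$, and the constraint is active: $\<w^*,b\>=1$.

Put $\xi_\ell=w^*_\ell/\pi_\ell$ and $F(x)=x^2(x-t)$, so that $F(s_\ell)\propto\xi_\ell\pi_\ell/a_\ell^2$. If $c=0$, then $\xi=\one$. If $c>0$, the optimality of $w^*$ for $\max_{w\in\cK_c}\<w,b\>$ gives $b_\ell=\lambda_1-\lambda_2/\xi_\ell$ with $\lambda_2\ge0$. Thus $\xi_k>\xi_\ell$ implies $s_k\le s_\ell$. As $F$ increases on $(t,\infty)$, this in turn implies $\xi_k/\xi_\ell\le(\pi_\ell/\pi_k)(a_k/a_\ell)^2\le M^6$. Together with $\sum_\ell\pi_\ell\xi_\ell=1$, this proves the bounds on $\xi$.

It follows that $F(s_k)/F(s_\ell)\le M^{12}$ for all $k,\ell$. Since $\<w^*,b\>=1$, we have $\min_\ell s_\ell\le1\le\max_\ell s_\ell$. Therefore $M^{-12}(1-t)\le F(s_\ell)\le M^{12}(1-t)$, which gives the bounds on $s_\ell$.
\end{proof}

The next lemma shows that a linear form which is rarely negative on $Y$ is close to one with non-negative coefficients. It is essential that the factor on the right-hand side is close to one.

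\begin{lemma}\label{lem:half}
Let $Y$ satisfy Assumption \ref{as:w}. For every $L\ge1$ there is $\eta>0$, depending only on $L,M,\psi$, with the following property. If $q\in\R^r$ and $\prob(\<q,Y\><0)\le\eta$, then there is a vector $p\ge0$ such that
\begin{align}
\<p,\beta\>+L\|q-p\|\le(1+1/L)\<q,\beta\>\,. \label{eq:half}
\end{align}
\end{lemma}
\begin{proof}
We may assume $\|q\|=1$. Let $\tau>0$ be small in terms of $L,M,\psi$. Write $q=p+q^-+q^0$, where $p$ keeps the coordinates larger than $\tau$, $q^-$ keeps those smaller than $-\tau$, and $q^0$ keeps the rest. The vector $p+q^-$ has at most $\tau^{-2}$ non-zero coordinates, and $\|p\|_1\le1/\tau$.

With probability at least $\psi(\tau^2)^{1/\tau^2}$, we have $Y_\ell\le\tau^2$ on the support of $p$ and $Y_\ell\ge\tau^{-2}\ge M+L$ on the support of $q^-$. On this event,
\begin{align}
\<p+q^-,Y-\beta\>\le\tau-\<p,\beta\>-L\|q^-\|\,. \label{eq:big}
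\end{align}
The variances of the $Y_\ell$ are at least $\varsigma^2:=\psi(1/(2M))/(4M^2)$, and their third moments are bounded. Let $\eta_0=\frac12\prob({\sf N}(0,1)\le-L/\varsigma)$. We claim that, with probability at least $\eta_0$,
\begin{align}
\<q^0,Y-\beta\>\le-L\|q^0\|+(C+L)\sqrt\tau\,. \label{eq:small}
\end{align}
If $\|q^0\|\le\sqrt\tau$, this follows from Chebyshev's inequality. Otherwise it follows from the Berry--Esseen theorem, whose error term is at most $C\tau/\|q^0\|\le C\sqrt\tau\le\eta_0$.

The two events are independent. If $\eta<\eta_0\,\psi(\tau^2)^{1/\tau^2}$, some outcome satisfies \eqref{eq:big}, \eqref{eq:small} and $\<q,Y\>\ge0$. Let $T$ be the left-hand side of \eqref{eq:half}. Adding the two inequalities gives $T\le\<q,\beta\>+(C+L+1)\sqrt\tau$. Since $1\le\|p\|_1+\|q-p\|\le MT$, the last term is at most $T/(L+1)$ for small $\tau$. This proves \eqref{eq:half}.
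\end{proof}

\begin{lemma}\label{lem:d}
In the setting of Theorem \ref{thm:cube} or Theorem \ref{thm:dir}, w.h.p.\ $W_0$ has rank $r$. If $c<\infty$, condition (d) holds w.h.p.
\end{lemma}
\begin{proof}
The half-spaces $\{y:\<q,y\><0\}$ form a class of VC dimension $r$. By \cite{BEHW89}, for $n\ge\max(r,8/\eta)$, the probability that some such half-space of measure larger than $\eta$ contains none of $y_1,\dots,y_n$ is at most $2(2en/r)^r2^{-\eta n/2}$. Hence, w.h.p., for all $q\in\R^r$,
\begin{align}
W_0q\ge0\quad\Longrightarrow\quad\prob(\<q,Y\><0)\le\eta_n:=\frac{4r}{n}\log\frac{2en}{r}=o(1)\,. \label{eq:vc}
\end{align}
We work on this event. By Lemma \ref{lem:half}, for large $r$, every $q\ne0$ with $W_0q\ge0$ has $\<q,\beta\>>0$. This cannot hold for both $q$ and $-q$, so $W_0$ has rank $r$.

Now let $c<\infty$ and fix $\eps\in(0,1)$. Put
\[
w^\eps=(1-\eps)w^*+\eps\pi,\qquad \xi_\ell=w^\eps_\ell/\pi_\ell,\qquad Y'_\ell=\xi_\ell Y_\ell\,.
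\]
By Lemma \ref{lem:prog}, $Y'$ satisfies Assumption \ref{as:w} with constants independent of $r$, and $\E Y'=Bw^\eps$. We claim that $\prob(\<q,Y'\><0)=o(1)$, uniformly over $q$ with $W_0q\ge0$. For $c=0$ this is \eqref{eq:vc}, because $Y'=Y$.

For $c>0$ the $Y_\ell$ are Gamma variables. The log-likelihood ratio of the law of $Y'$ with respect to that of $Y$, evaluated at $Y'$, is $\sum_\ell[(\xi_\ell-1)Y_\ell-\beta_\ell\log\xi_\ell]$. Its variance is $O(r)$. Its mean is $B\KL(\pi\|w^\eps)$, which is at most $(1-\eps)cB$ by convexity. Chebyshev's inequality gives
\[
\prob(\<q,Y'\><0)\le e^{(1-\eps/2)cB}\eta_n+O(1/r)\,.
\]
Since $\eta_n=e^{-cB+o(r)}$, the claim follows.

Fix $L\ge1$ and let $P$ be as in (d). For large $r$, we can apply Lemma \ref{lem:half} to $Y'$ and to each column $q_j$ of $P$. Let $N$ have the resulting vectors $p_j$ as its columns. Summing \eqref{eq:half} and using $\sum_jq_j=\one$, we get
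\[
B\<w^\eps,N\one\>+L\sum_j\|q_j-p_j\|\le(1+1/L)B\,.
\]
Thus $\|P-N\|_*\le\sum_j\|q_j-p_j\|\le2Mr/L$ and $\<w^*,N\one\>\le(1+1/L)/(1-\eps)$. Letting $L\to\infty$ and $\eps\to0$ slowly enough with $r$ proves (d).
\end{proof}

\begin{lemma}\label{lem:conc}
Let Assumption \ref{as:w} hold with $\log n=o(r)$. Let $\phi_1,\dots,\phi_r$ be deterministic vectors in a Euclidean space, with $\|\phi_\ell\|\le C$ and $\sum_\ell\pi_\ell\phi_\ell=0$. Then w.h.p.\ $\max_{i\le n}\|\sum_\ell w_{i\ell}\phi_\ell\|=o(1)$. In particular, for $c=0$, conditions (a) and (c) hold w.h.p.
\end{lemma}
\begin{proof}
We use Bernstein's inequality in Hilbert space \cite{PS86}. If $S_\ell$ are independent centered vectors with $\sum_\ell\E\|S_\ell\|^k\le k!\,V\Gamma^{k-2}/2$ for all $k\ge2$, then
\[
\prob\Big(\Big\|\sum_\ell S_\ell\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2\Gamma x}\Big)\,.
\]
This applies to $S_\ell=(Y_\ell-\beta_\ell)\phi_\ell$ and to $S_\ell=Y_\ell-\beta_\ell$, with $V=O(r)$ and $\Gamma=O(1)$. For fixed $\eps>0$, we therefore have $\|\sum_\ell Y_\ell\phi_\ell\|\le\eps B$ and $\<Y,\one\>\ge B/2$, except with probability exponentially small in $r$. A union bound over $i\le n$ proves the first claim. For (a) and (c), take $\phi_\ell=g_\ell$ and $\phi_\ell=b_\ell-1$.
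\end{proof}

\begin{lemma}\label{lem:dir}
In the setting of Theorem \ref{thm:dir} with $c>0$, condition (a) holds w.h.p. If also $c<\infty$, so does (c).
\end{lemma}
\begin{proof}
We first recall the Chernoff bound for $w\sim\mathrm{Dirichlet}(\beta)$ and $\phi\in\R^r$:
\begin{align}
\prob(\<w,\phi\>>x)\le\exp\Big(-B\inf\big\{\KL(\pi\|w'):\ w'\in\Delta^r,\ \<w',\phi\>\ge x\big\}\Big)\,. \label{eq:chern}
\end{align}
To prove it, we may assume $\<\pi,\phi\><x<\max_\ell\phi_\ell$. Then $\chi(\lambda)=\sum_\ell\pi_\ell\log(1+\lambda(x-\phi_\ell))$ has a stationary point $\lambda>0$. The vector $w'_\ell=\pi_\ell/(1+\lambda(x-\phi_\ell))$ lies in $\Delta^r$, with $\<w',\phi\>=x$ and $\KL(\pi\|w')=\chi(\lambda)$. Markov's inequality and $\E\exp(\lambda\sum_\ell(\phi_\ell-x)Y_\ell)=e^{-B\chi(\lambda)}$ give \eqref{eq:chern}.

To prove (c), suppose that $w'\in\Delta^r$ and $\<w',b\>\ge1+\eps$. Then $w''=(w'+\eps\pi)/(1+\eps)$ has $\<w'',b\>>1$, so $w''\notin\cK_c$. By convexity, $\KL(\pi\|w')\ge(1+\eps)c$. Hence $\prob(\max_i\<w_i,b\>>1+\eps)\le ne^{-(1+\eps)cB}\to0$.

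To prove (a), let $k=\lceil\sqrt r\rceil$. We claim that w.h.p.\ the $k$ largest coordinates of every $w_i$ sum to at most $t+o(1)$. This is trivial if $t=1$. Otherwise fix $0<\eps<1-t$. Any set $I$ of $k$ indices has $\pi$-mass $o(1)$. By the log-sum inequality, if $w'$ gives $I$ mass at least $t+\eps$, then
\[
\KL(\pi\|w')\ge-\log(1-t-\eps)-o(1),\qquad\text{where }-\log(1-t-\eps)>c\,.
\]
The claim follows from \eqref{eq:chern} and a union bound over the $n$ samples and the $e^{o(r)}$ sets $I$.

The remaining coordinates of $w_i$ form a vector of norm at most $k^{-1/2}$. They contribute at most $M^{3/2}k^{-1/2}=o(1)$ to $H_0^{\sf T}w_i$. Since $0\in\conv(H_0)$, every point of $K$ is within $o(1)$ of $t\conv(H_0)$.

Conversely, fix $0<x<t$. The coordinate $w_\ell$ has law $\mathrm{Beta}(\beta_\ell,B-\beta_\ell)$, whose density at $y\in[x,1]$ is at least $\beta_\ell x^{\beta_\ell}(1-y)^{B-1}$ for large $r$. Thus $\prob(w_\ell\ge x)\ge\beta_\ell x^{\beta_\ell}(1-x)^B/B$. Since $-\log(1-x)<c$, the product of this bound with $n$ is exponentially large in $r$. So w.h.p., for every $\ell$, some sample has $w_{i\ell}\ge t-o(1)$. By the previous two paragraphs, this sample satisfies $\|H_0^{\sf T}w_i-tg_\ell\|=o(1)$.
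\end{proof}

\subsubsection{Proof of Theorem \ref{thm:det}}

Since $\mu\le M$, we have $\delta=o(1)$. By (a), the square roots of $\cD(H;X)$, $\cD(H;X_0)$ and $\cD(H;tH_0)$ therefore differ by $o(\sqrt r)$, uniformly in $H$. Each of them is $1$-Lipschitz in $H$ for the Frobenius norm. Note also that $\Phi=O(r)$.

By (c), which is trivial for $t=1$, and Lemma \ref{lem:stretch}, a simplex of the form $H((1+o(1))s)$ contains $K$. Its $\ell$-th vertex is within $f_\ell+o(1)$ of $tg_\ell$. Hence the optimal value of \eqref{eq:est} is at most $\Phi+o(r)$.

Now let $H$ satisfy \eqref{eq:near}. We must show that $\cD(H;X_0)\ge\Phi-o(r)$ and $\cM(H(s),H)=o(r)$. In Steps 1--5 we assume that $K\subseteq\conv(H)$.

We say that a statement holds for \emph{typical} $\ell$ if it holds uniformly on a set of $r-o(r)$ indices. We will shrink this set finitely many times, and $\sum_\typ$ denotes a sum over it. By Markov's inequality, if $r$ non-negative numbers have sum $o(r)$, then the typical ones are $o(1)$.

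\medskip\noindent\emph{Step 1: Removing $o(r)$ directions.}
Projecting the rows of $H$ onto $t\conv(H_0)$, we write
\begin{align}
h_j=\sum_\ell\omega_{j\ell}g_\ell+u_j,\qquad\omega_{j\ell}\ge0,\quad\sum_\ell\omega_{j\ell}=t,\qquad\sum_j\|u_j\|^2\le\Phi+o(r)\,. \label{eq:dec}
\end{align}
In particular, $\|H\|_F^2=O(r)$. Since $K$ has dimension $r-1$, the rows of $H$ form an affine basis of the affine hull of $H_0$. Thus $H_0=PH$ with $P\one=\one$. The rows of $W_0P$ are the barycentric coordinates of the rows of $X_0$, so $W_0P\ge0$. Let $N$ be given by (d). (For $t=1$ we do not use $N$, and the statements that involve it should be ignored.)

Choose a positive $\eps=o(1)$ with $\|P-N\|_*\le\eps r$, and let $k=\lceil\sqrt\eps\,r\rceil$. Then
\[
\sigma_{2k-1}((P-N)H)\le\sigma_k(P-N)\,\sigma_k(H)\le\frac{\eps r}{k}\cdot\frac{\|H\|_F}{\sqrt k}\le C\eps^{1/4}\,.
\]
At most $C\sqrt\gamma\,r$ indices $j$ have $\|u_j\|^2>\gamma^{-1/2}$. Let $\Pi$ be the orthogonal projector whose kernel is spanned by these $u_j$ and the top $2k-2$ right singular vectors of $(P-N)H$. The kernel has dimension $o(r)$, and
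\begin{align}
\|(P-N)H\Pi\|_{\rm op}=o(1),\qquad\max_j\|\Pi u_j\|^2\le\gamma^{-1/2}\,. \label{eq:proj}
\end{align}
By Assumption \ref{as:h}, $\sum_\ell\|v_\ell-\Pi v_\ell\|^2\le M\dim\ker\Pi=o(r)$. So for typical $\ell$ we have $\|v_\ell-\Pi v_\ell\|=o(1)$ and, uniformly in $k\le r$,
\begin{align}
\<g_k,\Pi v_\ell\>=a_\ell\,1_{k=\ell}+o(1)\,. \label{eq:orth}
\end{align}
Define $A_{j\ell}=\<h_j,\Pi v_\ell\>$ and $R_{j\ell}=\<u_j,\Pi v_\ell\>$. From \eqref{eq:dec}--\eqref{eq:orth} and $H_0=PH$ we obtain, for typical $\ell$ and uniformly in $j,k$,
\begin{align}
A_{j\ell}&=a_\ell\,\omega_{j\ell}+R_{j\ell}+o(1)\,, \label{eq:A1}\\
\sum_jN_{kj}A_{j\ell}&=a_\ell\,1_{k=\ell}+o(1)\,. \label{eq:A2}
\end{align}

\medskip\noindent\emph{Step 2: A Bessel inequality.}
Let $I_j=\{\ell:|R_{j\ell}|\ge\gamma^{1/8}\}$. Since $\sum_\ell R_{j\ell}^2\le M\gamma^{-1/2}$ by \eqref{eq:proj}, we have $|I_j|\le M\gamma^{-3/4}$. By Gershgorin's theorem, the Gram matrix of $(v_\ell)_{\ell\in I_j}$ has norm at most $1+M\gamma^{1/4}$. Hence $\sum_{\ell\in I_j}R_{j\ell}^2\le(1+M\gamma^{1/4})\|u_j\|^2$.

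For each $\ell$, let $j(\ell)$ maximize $A_{j\ell}$ over $j$, and put
\[
\hat s_\ell=A_{j(\ell),\ell}/a_\ell,\qquad\zeta_\ell=R_{j(\ell),\ell},\qquad\zeta'_\ell=\max_{j\ne j(\ell)}|R_{j\ell}|\,.
\]
The numbers $\zeta_\ell,\zeta'_\ell$ come from $2r$ distinct entries of $R$. Treating the entries below $\gamma^{1/8}$ in absolute value separately, we get
\begin{align}
\sum_\ell\big(\zeta_\ell^2+(\zeta'_\ell)^2\big)\le2r\gamma^{1/4}+(1+M\gamma^{1/4})\sum_j\|u_j\|^2=\sum_j\|u_j\|^2+o(r)\,. \label{eq:bessel}
\end{align}

\medskip\noindent\emph{Step 3: The lower bound.}
By (a), $\conv(H)$ contains a point within $o(1)$ of $tg_\ell$. Together with \eqref{eq:orth} and \eqref{eq:A1}, this gives, for typical $\ell$,
\begin{align}
-o(1)\le a_\ell(\hat s_\ell-t)\le\zeta_\ell+o(1)\,. \label{eq:sz}
\end{align}
Therefore $\sum_\typ a_\ell^2(\hat s_\ell-t)^2\le\sum_\ell\zeta_\ell^2+o(r)$. We claim that
\begin{align}
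\sum_\typ a_\ell^2(s_\ell-t)(\hat s_\ell-s_\ell)\ge-o(r)\,. \label{eq:cross}
\end{align}
For $t=1$ the sum vanishes. For $t<1$, let $\nu=N\one$. Since $N\ge0$, Eq.~\eqref{eq:A2} with $k=\ell$ gives $\nu_\ell\hat s_\ell\ge1-o(1)$. So $\hat s_\ell>0$ and $1/\hat s_\ell\le(1+o(1))\nu_\ell$ for typical $\ell$. By (b), $\Lambda=\sum_\ell a_\ell^2s_\ell^2(s_\ell-t)$ is of order $r$, and every $w^*_\ell$ is of order $1/r$. Using $\hat s_\ell-s_\ell\ge s_\ell^2(1/s_\ell-1/\hat s_\ell)$, we bound the sum in \eqref{eq:cross} from below by
\[
\Lambda\sum_\typ w^*_\ell\Big(b_\ell-\frac1{\hat s_\ell}\Big)\ge\Lambda\Big(\<w^*,b\>-o(1)-(1+o(1))\<w^*,\nu\>\Big)\,.
\]
By (b) and (d), this proves the claim.

Expanding $(\hat s_\ell-t)^2$ around $s_\ell$, and using \eqref{eq:bessel} and \eqref{eq:cross}, we obtain
\begin{align}
\Phi+\sum_\typ a_\ell^2(\hat s_\ell-s_\ell)^2+\sum_\ell(\zeta'_\ell)^2\le\sum_j\|u_j\|^2+o(r)\le\Phi+o(r)\,. \label{eq:key}
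\end{align}
In particular $\cD(H;X_0)\ge\Phi-o(r)$. Moreover, $\hat s_\ell=s_\ell+o(1)$ for typical $\ell$, so \eqref{eq:sz} gives $\zeta_\ell\ge f_\ell-o(1)$. With \eqref{eq:bessel}, this yields
\[
\sum_\typ(\zeta_\ell-f_\ell)^2=\sum_\typ\big[\zeta_\ell^2-f_\ell^2-2f_\ell(\zeta_\ell-f_\ell)\big]\le o(r)\,.
\]
Using also \eqref{eq:key} and \eqref{eq:A1}, we conclude that, for typical $\ell$,
\begin{align}
\zeta_\ell=f_\ell+o(1),\qquad\zeta'_\ell=o(1),\qquad\omega_{j(\ell),\ell}=t-o(1)\,. \label{eq:typ}
\end{align}

\medskip\noindent\emph{Step 4: The map $\ell\mapsto j(\ell)$ is injective on typical indices.}
For $t>0$ this follows from \eqref{eq:typ}, because $\sum_\ell\omega_{j\ell}=t$.

Let $t=0$, so that $A=R$. By (b) and (d), $\sum_k\nu_k=O(r)$. Choose a positive $\eps=o(1)$ that bounds $\zeta'_\ell$ for typical $\ell$, and discard the $o(r)$ indices with $\nu_k>\eps^{-1/2}$. Suppose that $k\ne\ell$ are typical and $j(k)=j(\ell)=j$. Apply \eqref{eq:A2} to the pairs $(k,k)$ and $(k,\ell)$. In both sums, the terms with index other than $j$ contribute at most $\nu_k\eps=o(1)$. Hence
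\[
N_{kj}\zeta_k=a_k+o(1),\qquad N_{kj}\zeta_\ell=o(1)\,.
\]
This is impossible for large $r$, since $a_k$, $\zeta_k$ and $\zeta_\ell$ are bounded above and away from zero, by (b) and \eqref{eq:typ}.

\medskip\noindent\emph{Step 5: Convergence of the vertices.}
Extend $j(\cdot)$ from the typical indices to a permutation $\varphi$. By \eqref{eq:dec} and \eqref{eq:typ},
\[
\sum_\typ\|u_{\varphi(\ell)}-f_\ell\Pi v_\ell\|^2+\sum_{\ell\text{ not typical}}\|u_{\varphi(\ell)}\|^2
\le\sum_j\|u_j\|^2-2\sum_\typ f_\ell\zeta_\ell+\sum_\typ f_\ell^2\le o(r)\,.
\]
For typical $\ell$, the vector $f_\ell\Pi v_\ell$ is within $o(1)$ of $(s_\ell-t)g_\ell$, and $\sum_k\omega_{\varphi(\ell),k}g_k$ is within $o(1)$ of $tg_\ell$. For the other $o(r)$ indices, $\|h_{\varphi(\ell)}-s_\ell g_\ell\|\le\|u_{\varphi(\ell)}\|+C$. Thus $\sum_\ell\|h_{\varphi(\ell)}-s_\ell g_\ell\|^2=o(r)$.

\medskip\noindent\emph{Step 6: Approximate containment.}
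Let $H$ satisfy only \eqref{eq:near}. Let $H'$ be obtained by projecting its rows onto the affine hull of $H_0$, which is a linear subspace, and let $\sf B$ be the unit ball of this subspace. Then
\begin{align}
\cD(H;X_0)=\cD(H';X_0)+\|H-H'\|_F^2\,, \label{eq:pyth}
\end{align}
and $K\subseteq\conv(H')+\eps\mu{\sf B}$ for some $\eps=o(1)$. Choose $z$ with $z+\mu{\sf B}\subseteq K$, so that $K\subseteq\conv(H')+\eps(K-z)$. Comparing support functions gives
\[
K\subseteq\conv(H''),\qquad H''=\frac{H'-\eps\one z^{\sf T}}{1-\eps}\,.
\]
Since $\|H''-H'\|_F=o(\sqrt r)$, Steps 1--5 apply to $H''$. They give $\cM(H(s),H')=o(r)$ and $\cD(H';X_0)\ge\Phi-o(r)$. By \eqref{eq:pyth}, $\cD(H;X_0)\ge\Phi-o(r)$ and $\|H-H'\|_F^2=o(r)$. Hence $\cM(H(s),H)=o(r)$. \qed

\subsubsection{Conclusion}

By Lemmas \ref{lem:prog}--\ref{lem:dir}, in the setting of Theorem \ref{thm:cube} or Theorem \ref{thm:dir}, the hypotheses of Theorem \ref{thm:det} hold with deterministic error terms on events of probability tending to one. On these events $\cM(H(s),\hH)/r\to0$ uniformly, for otherwise we could select a sequence of instances and minimizers that contradicts Theorem \ref{thm:det}. This proves both theorems. \qed

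\section{Proof of Corollary \ref{cor:thr}}

If $c=\infty$, then $s=\one$ and the claim is Theorem \ref{thm:dir}. Let $c<\infty$.

Suppose first that $c\ge c_*$. Then $\<\rho,b\>\le1+o(1)$. For $c=0$, this holds because $b$ is bounded and $\|\rho-\pi\|_1\to0$ by Pinsker's inequality. For $c>0$, it holds because $(1-\eps)\rho+\eps\pi\in\cK_c$ for each fixed $\eps\in(0,1)$ and large $r$. Since $\one$ is feasible for \eqref{eq:prog} and $s_\ell-1\ge1-b_\ell$,
\[
0\ge\sum_\ell a_\ell^2\big[(s_\ell-t)^2-(1-t)^2\big]\ge\sum_\ell a_\ell^2(s_\ell-1)^2+2(1-t)\big(1-\<\rho,b\>\big)\sum_\ell a_\ell^2\,.
\]
Thus $\cM(H_0,H(s))=o(r)$, and Theorem \ref{thm:dir} gives the claim.

Suppose now that $c<c_*$. There is $\eps\in(0,1)$ such that, for large $r$, at least $\eps r$ indices have $|s_\ell-1|\ge\eps$. Otherwise, along a subsequence, $s_\ell=1+o(1)$ for typical $\ell$. By (b), the ratios $w^*_\ell/\rho_\ell$ would then be $1+o(1)$ for typical $\ell$, and bounded above and away from zero for all $\ell$. This would give $\KL(\pi\|\rho)=\KL(\pi\|w^*)+o(1)\le c+o(1)$, a contradiction.

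Consider the $r$ balls of radius $\eps/(3M)$ centered at the $g_k$. By Assumption \ref{as:h}, they are disjoint for large $r$. If $|s_\ell-1|\ge\eps$, then $s_\ell g_\ell$ is at distance at least $\eps/M-o(1)$ from every $g_k$, as one sees by taking the inner product with $v_k$. By Theorem \ref{thm:dir}, w.h.p.\ at least $\eps r/2$ of the $r$ rows of $\hH$ lie outside all the balls. So at least $\eps r/2$ balls contain no row of $\hH$, and $\cL(H_0,\hH)\ge\eps^3r/(18M^2)$. \qed

\section{Proof of Proposition \ref{prop:general}}

Let $s$ be given by \eqref{eq:cube}. Its entries are bounded above and away from zero. By Lemma \ref{lem:conc}, w.h.p.\ all data points have norm $o(1)$, so that $\cD(H;X)^{1/2}=\|H\|_F+o(\sqrt r)$ uniformly in $H$. By Lemmas \ref{lem:stretch} and \ref{lem:conc}, w.h.p.\ some $H((1+o(1))s)$ is feasible for \eqref{eq:est}. Therefore $\|\hH\|_F\le\theta^{3/2}\|H_0\|_F+o(\sqrt r)$. The claim follows from $\cM(H_0,\hH)^{1/2}\ge\|H_0\|_F-\|\hH\|_F$ and $\|H_0\|_F^2=\sum_\ell a_\ell^2$. \qed

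\section{Proof of Proposition \ref{prop:fix}}

For uniform $\pi$, Eq.~\eqref{eq:cube} reads $s_\ell=\kappa a_\ell^{-2/3}$, where $\kappa=\frac1r\sum_ka_k^{2/3}$. Hence $\|s_\ell g_\ell\|^2=\kappa^3/s_\ell$, and the average of these numbers is $\kappa^3$. By Lemma \ref{lem:conc}, w.h.p.\ $\|\bar x\|=o(1)$. By Theorem \ref{thm:cube}, w.h.p.\ the denominator in \eqref{eq:fix} is $\kappa^3+o(1)$ and, after relabeling, $\|\hat h_\ell-s_\ell g_\ell\|=o(1)$ for typical $\ell$. For these indices, $\|\tilde h_\ell-g_\ell\|=o(1)$. Each of the other $o(r)$ true archetypes is within $2M+o(1)$ of one of these rows of $\widetilde H$. Thus $\cL(H_0,\widetilde H)=o(r)$. \qed

\end{document}
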